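\documentclass[onecolumn,journal,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{problem}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rl}{\rho_{\mathrm{lin}}}
\newcommand{\rc}{\rho_{\mathrm{c}}}
\newcommand{\gc}{\gamma^{\mathrm{c}}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Exact Exponents for the Slowdown of Robust Monotonic Iterative Learning Control with Trial Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
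\maketitle

\begin{abstract}
This work determines how robust monotonic iterative learning control (ILC) slows down as the trial length $N$ grows. The plant belongs to a compact family of stable square linear systems with known control direction and no common non-minimum-phase zero, and the Q-filter is the identity. Let $1/\rho$ be the largest modulus of a non-minimum-phase zero in the convex hull of the family, with $\rho=1$ if there is none. First, we consider all learning laws whose every update is monotone for the whole family, including nonlinear laws with memory. The least number of trials that halves the error, in the worst case over the convex hull, is $\rho^{-2N}e^{o(N)}$. Then, the optimal convergence rate over all learning matrices is shown to be $1-\rl^{2N}e^{o(N)}$. For polytopic or single-input families, the optimal rate over causal matrices is $1-\rc^{2N}e^{o(N)}$. The radii $\rl$ and $\rc$ are given by $z$-domain conditions that do not involve $N$. For single-input plants the three radii coincide. For multivariable plants they can differ: non-causal learning can be exponentially faster than causal learning, and nonlinear learning exponentially faster than linear learning.
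\end{abstract}

\section{Introduction}

Iterative learning control (ILC) corrects the input of a repeated task by using the error recorded in earlier trials \cite{arimoto,bristow}. Since a convergent algorithm can still pass through very large errors, it is usual to require that the Euclidean norm of the error decrease at each trial, for every plant in an uncertainty set. This property is called robust monotonic convergence.

Conditions for it are available for inverse-model and gradient algorithms \cite{harte,ohd} and through $\mu$-analysis \cite{wijdeven}. Time-varying gains are used in \cite{moore}, and a min--max update in \cite{son}. Su \cite{su} optimizes the robust rate over learning functions of any given order by sum of squares programming, in both the time and the $z$-domain. The time-domain program grows quickly with the trial length $N$. The $z$-domain program assumes an infinite trial, and its rate is guaranteed on a finite trial only for causal filters. These results leave open how fast robust monotonic learning can be on a long finite trial, whatever algorithm is used.

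The closest earlier results we know are those of Owens and Chu \cite{oc1,oc2}. For a known non-minimum-phase plant, they trace the stalling of gradient and norm-optimal ILC to exponentially small singular values of the lifted plant. That is a property of particular algorithms, since a known plant can be inverted in one trial. Padding the trial or ignoring its first samples \cite{kt,llp} avoids the stalling by changing the task. Here the input and the error live on windows of the same length, as in \cite{su}.

This work gives lower bounds for entire classes of algorithms, and algorithms with matching exponents. We consider compact families of stable square plants with known control direction and no common non-minimum-phase zero. The Q-filter is the identity, except in the last item below.
\begin{itemize}
\item Among all laws whose updates are monotone for the whole family, the least worst-case number of trials over the convex hull grows with an exponent fixed by the worst zero in that hull. The exponent of the optimal rate is also found for arbitrary learning matrices and, for polytopic or single-input families, for causal ones (Theorem~\ref{thm:main}).
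\item For single-input plants the three exponents agree. If there is no exponential slowdown and the plants have bounded order, the number of trials is found up to a constant factor (Theorem~\ref{thm:siso}).
\item For multivariable plants, each class of laws can have a speed independent of $N$ while the next smaller class needs exponentially many trials (Section~\ref{sec:ex}).
\item If the family has an uncertain non-minimum-phase zero, then under mild conditions on the unit circle no Q-filter that still halves every initial error removes the slowdown (Theorem~\ref{thm:Q}).
\end{itemize}

The notation and some facts on Toeplitz matrices complete this section. Section~\ref{sec:time} proves a speed limit for each fixed $N$. Section~\ref{sec:z} evaluates it in the $z$-domain and treats the linear laws. Examples are given in Section~\ref{sec:ex}, and conclusions in Section~\ref{sec:con}.

\subsection*{Notation}

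The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\|f\|_\infty$ is the supremum of $\|f\|$ on the unit disc. For a square matrix, $\re M=(M+M^*)/2$. Inequalities between Hermitian matrices refer to definiteness. Positive constants independent of $N$ are denoted by $c$ and $C$ and may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$.

Throughout, \emph{$z$ is the unit delay}, the reciprocal of the usual variable. Stable plants are thus analytic on the closed unit disc, and non-minimum-phase zeros lie inside it.

\subsection*{Triangular Toeplitz matrices}

For a matrix power series $f=\sum_{k\ge0}f_kz^k$, let $T(f)=(f_{s-t})_{s,t=0}^{N-1}$ be the block lower triangular Toeplitz matrix. Then $T(fg)=T(f)T(g)$ and $\|T(f)\|\le\|f\|_\infty$. For $0<r\le1$ put $f^r(z)=f(rz)$ and $W=\operatorname{diag}(r^{N-1-t}I)_{t=0}^{N-1}$. Comparing entries gives
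\begin{equation}\label{eq:scale}
T(f)=W\,T(f^r)\,W^{-1}.
\end{equation}

We also use the standard approximate eigenvectors of $T(f)$, see \cite{rt}. For $|a|<1$ let $\sigma^2=\sum_{t=0}^{N-1}|a|^{2t}\ge1$, and define the isometric block columns
\[
E_a=\sigma^{-1}(\bar a^{\,t}I)_{t=0}^{N-1},\qquad X_a=\sigma^{-1}(a^{N-1-t}I)_{t=0}^{N-1}.
\]
They satisfy
\begin{equation}\label{eq:eig}
\max\big\{\|E_a^*T(f)-f(a)E_a^*\|,\ \|T(f)X_a-X_af(a)\|\big\}\le\frac{2\|f\|_\infty}{1-|a|}\,|a|^N .
\end{equation}
Indeed, with $h=(f-f(a))/(z-a)$, the two differences are $-a^N/\sigma$ times the last block row and the first block column of $T(h)$, respectively.

\section{Time-domain results}\label{sec:time}

Let $\cP$ be a family of $m\times m$ plants
\[
P(z)=p_0+p_1z+p_2z^2+\cdots
\]
with real Markov parameters, from which the usual one-step delay has been removed. The plants are analytic near a fixed disc $|z|\le R$ with $R>1$, and $\cP$ is compact under uniform convergence on that disc. This covers the stable transfer functions of \cite{su}, whose coefficients depend rationally on a point of a simplex.

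For a probability measure $\mu$ on $\cP$, write $\E_\mu$ for the average over $P$, and put $P_\mu=\E_\mu P$. The plants $P_\mu$ form the closed convex hull $\cC$ of $\cP$, which is also compact. For affine polytopic or interval uncertainty, $\cC=\cP$.

\begin{assum}\label{as}
(i) There is a matrix $l_0$ with $\re(P(0)l_0)>0$ for all $P\in\cP$.
(ii) There is no common zero in $|z|<1$, that is, no pair $|a|<1$, $x\ne0$ with $P(a)x=0$ for all $P\in\cP$.
\end{assum}

This assumption is in force throughout. For $m=1$, part (i) says that the sign of $p_0$ is known. It makes the lifted plant $\bP=T(P)$ invertible for every $P\in\cC$.

The output of trial $j$ is $y_j=\bP u_j+d$, where $d$ repeats, and the error is $e_j=y_d-y_j\in\mathbb R^{mN}$. In terms of the update $v_j=u_{j+1}-u_j$,
\[
e_{j+1}=e_j-\bP v_j .
\]

\begin{defn}[Optimal rates]
The optimal robust rate of the linear laws $v_j=\bL e_j$ is
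\[
\gamma_N=\inf_{\bL}\max_{P\in\cP}\|I-\bP\bL\| .
\]
The causal rate $\gc_N$ is the same infimum over block lower triangular $\bL$.
\end{defn}

No Toeplitz structure is imposed, so $\gamma_N$ bounds from below the value of the time-domain problem of \cite{su} with identity Q-filter. By convexity, neither rate changes if $\cP$ is replaced by $\cC$. Complex $\bL$ may be allowed, because its entrywise real part does at least as well.

\begin{defn}[Safe laws]
A learning law is any rule that computes $v_j$ from the data of trials $0,\dots,j$. It is \emph{safe} if all its updates satisfy
\begin{equation}\label{eq:safe}
\|e_j-\bP v_j\|\le\|e_j\|\qquad\text{for all }P\in\cP .
\end{equation}
The halving time $H_N$ is the least $J$ for which some safe law gives $\|e_J\|\le\|e_0\|/2$ for every $e_0$ and every true plant in $\cC$.
\end{defn}

\begin{rem}
A law $v_j=\Phi(e_j)$, linear or not, is safe exactly when the error norm is nonincreasing for all plants and all initial errors. Safe laws may also vary with $j$ and use memory. Adaptive schemes that identify the plant and then drop \eqref{eq:safe} for the discarded models are not covered.

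Part (i) of Assumption~\ref{as} is necessary for $\gamma_1<1$. Part (ii) is needed because a zero that is known exactly can be cancelled on a finite trial. For $m=1$ it costs no generality. If all plants have a common real polynomial factor $b$ with $b(0)\neq0$, the substitution $v\mapsto T(b)v$ shows that dividing by $b$ changes none of $\gamma_N$, $\gc_N$ and $H_N$.
\end{rem}

\begin{problem}\label{prob}
Determine the behaviour of $H_N$, $\gamma_N$ and $\gc_N$ as $N\to\infty$.
\end{problem}

We first reduce $H_N$ to a single number. Define
\[
V_\mu=\bP_\mu^{-T}\,\E_\mu[\bP^T\bP]\,\bP_\mu^{-1}\ge I,\qquad
\kappa_N=\max_\mu\|V_\mu\|=\max_\mu\max_{v\ne0}\frac{\E_\mu\|\bP v\|^2}{\|\bP_\mu v\|^2}.
\]
The maximum over $\mu$ exists by weak compactness, and $v$ may be taken real or complex.

\begin{thm}\label{thm:limit}
For every $N$,
\begin{equation}\label{eq:limit}
\frac{\kappa_N-1}{4}\le H_N\le\lceil\kappa_N\ln4\rceil,\qquad
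1-(\gc_N)^2\le1-\gamma_N^2\le\frac1{\kappa_N}.
\end{equation}
In particular $\kappa_N/5\le H_N\le3\kappa_N$. Moreover, there are a plant in $\cC$ and a unit vector $x$ such that every safe law run on this plant satisfies, for all $e_0$ and $J$,
\begin{equation}\label{eq:stall}
(\kappa_N-1)\,\big(x^T(e_J-e_0)\big)^2\le J\|e_0\|^2 .
\end{equation}
\end{thm}

\begin{IEEEproof}
For $y=\bP_\mu v$, expanding the square gives
\begin{equation}\label{eq:var}
\E_\mu\|e-\bP v\|^2=\|e-y\|^2+y^T(V_\mu-I)y .
\end{equation}
Choose $\mu$ and a unit vector $x$ with $V_\mu x=\kappa_Nx$, and let the true plant be $P_\mu$. Averaging the square of \eqref{eq:safe} and using \eqref{eq:var}, we obtain
\[
(\kappa_N-1)\big(x^T(e_j-e_{j+1})\big)^2\le\|e_j\|^2-\|e_{j+1}\|^2 .
\]
Summation and the Cauchy--Schwarz inequality give \eqref{eq:stall}. If $e_0=x$ and $\|e_J\|\le1/2$, then $x^T(e_0-e_J)\ge1/2$, and so $J\ge(\kappa_N-1)/4$.

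For the same $\mu$ and $e=x$, the minimum of \eqref{eq:var} over $y$ is $1-1/\kappa_N$. Taking $v=\bL x$ shows that $\gamma_N^2\ge1-1/\kappa_N$. Clearly $\gc_N\ge\gamma_N$.

For arbitrary $\mu$ and $e$, the choice $y=e/\kappa_N$ makes \eqref{eq:var} at most $(1-1/\kappa_N)\|e\|^2$. The left side of \eqref{eq:var} is convex in $v$, and it is affine and continuous on the compact convex set of measures $\mu$. The minimax theorem \cite{fan} therefore gives
\[
\min_v\max_{P\in\cP}\|e-\bP v\|^2=\max_\mu\min_v\E_\mu\|e-\bP v\|^2\le(1-1/\kappa_N)\|e\|^2 .
\]
The law that applies a minimizing $v$ is safe, and it halves the error within $\lceil\kappa_N\ln4\rceil$ trials. The simplified bounds follow from $H_N\ge1$ and $\kappa_N\ge1$.
\end{IEEEproof}

Thus the memoryless min--max update, which is of the type studied in \cite{son}, is optimal among safe laws up to an absolute constant. The next lemma shows that a rate close to one also forces many trials for linear laws, even if the true plant is confined to a nonconvex $\cP$.

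\begin{lem}\label{lem:sched}
Let $\bL_1,\dots,\bL_J$ satisfy $\|I-\bP\bL_j\|\le1$ and $\|(I-\bP\bL_J)\cdots(I-\bP\bL_1)\|\le1/2$ for all $P\in\cP$. Then $J\ge\frac14(1-\gamma_N^2)^{-1/2}$. If all $\bL_j$ are causal, the same holds with $\gc_N$.
\end{lem}

\begin{IEEEproof}
Fix $P$ and a unit vector $e$, and put $G_j=\bP\bL_j$. Telescoping the product of contractions gives $\sum_j\|G_je\|\ge1/2$. The parallelogram law gives $\|e-\frac12G_je\|^2\le1-\frac14\|G_je\|^2$. By convexity, $\bL=\frac1{2J}\sum_j\bL_j$ satisfies
\[
\|e-\bP\bL e\|^2\le1-\frac1{4J}\sum_j\|G_je\|^2\le1-\frac1{16J^2}.
\]
This $\bL$ does not depend on $P$ or $e$, and it is causal if all $\bL_j$ are.
\end{IEEEproof}

\section{$z$-domain results}\label{sec:z}

The answer to Problem~\ref{prob} depends on the values of the plants inside the unit disc.

\begin{defn}[Learning radii]
Let $\rho$, $\rl$ and $\rc$ be the suprema of the numbers $r\in(0,1)$ with the following respective properties.
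\begin{enumerate}
\item For $\rho$: $\det P(a)\ne0$ for all $|a|\le r$ and all $P\in\cC$.
\item For $\rl$: for each $|a|\le r$ there is a complex matrix $l$ with $\re(P(a)l)>0$ for all $P\in\cP$.
\item For $\rc$: there is a matrix function $l$, analytic near $|z|\le r$, with $\re(P(a)l(a))>0$ for all $|a|\le r$ and all $P\in\cP$.
\end{enumerate}
\end{defn}

Each property implies the preceding one, and the last holds for small $r$ with $l=l_0$. Hence
\[
0<\rc\le\rl\le\rho\le1 .
\]
We also define
\[
g(a)=\inf_{l\in\mathbb C^{m\times m}}\max_{P\in\cP}\|I-P(a)l\|,\qquad\Gamma(r)=\max_{|a|=r}g(a).
\]
The function $g$ is upper semicontinuous, so the maximum exists. By compactness and scaling of $l$, we have $g(a)<1$ exactly when some $l$ gives $\re(P(a)l)>0$ for all $P\in\cP$.

\subsection{Multivariable case}

We begin by constructing learning matrices from a design on the circle of radius $r$.

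\begin{lem}\label{lem:design}
Let $0<r\le1$, and let every $P\in\cP$ be invertible on $|z|\le r$. Then for all $N$,
\begin{equation}\label{eq:design}
1-\gamma_N^2\ge r^{2N-2}\big(1-\Gamma(r)^2\big).
\end{equation}
If $r<\rc$ and $l$ is as in the definition of $\rc$, then for a small $\eta>0$ independent of $N$, the causal matrix
\begin{equation}\label{eq:law}
\bL=\eta\,T(l)\,W^2
\end{equation}
satisfies $\|I-\bP\bL\|^2\le1-cr^{2N}$ for all $P\in\cP$.
\end{lem}

\begin{IEEEproof}
\emph{Step 1: removing the scaling.} Suppose that a matrix $K$ satisfies
\begin{equation}\label{eq:K}
\|I-T(P^r)K\|\le\beta<1\qquad\text{for all }P\in\cP .
\end{equation}
Put $\bL=WKW$ and $G=T(P^r)K$. By \eqref{eq:scale}, $\bP\bL=WGW$. Since $r^{N-1}I\le W\le I$,
\begin{align*}
I-(I-\bP\bL)^*(I-\bP\bL)&=W(2\re G-G^*W^2G)W\\
&\ge W(2\re G-G^*G)W\ \ge\ (1-\beta^2)r^{2N-2}I .
\end{align*}

\emph{Step 2: the causal case.} By compactness, a small $\eta$ gives $\|I-\eta P^rl^r\|_\infty\le\beta<1$ for all $P$. Then $K=\eta T(l^r)$ satisfies \eqref{eq:K}, and $WKW$ equals \eqref{eq:law}.

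\emph{Step 3: the non-causal case.} We may assume $\Gamma(r)<1$. Let $\Gamma(r)<\beta<1$. A finite covering of the unit circle gives a piecewise constant matrix function $l$ with $\|I-P^rl\|\le\beta$ on the circle for all $P$. Let $\Lambda$ and $\Pi$ be the convolution operators on $\ell^2(\mathbb Z)$ with symbols $l$ and $P^r$, so that $\|I-\Pi\Lambda\|\le\beta$.

Split the time axis into $t<0$ and $t\ge0$, indexed by $-$ and $+$. Both $\Pi$ and $\Pi^{-1}$ are bounded and causal. Hence the block $\Pi_{--}$ is invertible, and $(\Pi\Lambda)_{--}=\Pi_{--}\Lambda_{--}$. The last operator is within $\beta<1$ of the identity, so $\Lambda_{--}$ is invertible.

Given $e$ supported on $\{0,\dots,N-1\}$, attach to it the fictitious past $e_-=-\Lambda_{--}^{-1}\Lambda_{-+}e$. Then $\Lambda(e_-+e)$ vanishes for $t<0$. Let $Ke$ be its restriction to $\{0,\dots,N-1\}$. The matrix $K$ does not depend on $P$. By causality, $(I-\Pi\Lambda)(e_-+e)$ equals $e_-$ for $t<0$ and equals $e-T(P^r)Ke$ on the trial. Therefore
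\[
\|e_-\|^2+\|e-T(P^r)Ke\|^2\le\beta^2\big(\|e_-\|^2+\|e\|^2\big).
\]
As $\beta<1$, this implies \eqref{eq:K}. Letting $\beta$ decrease to $\Gamma(r)$ proves \eqref{eq:design}.
\end{IEEEproof}

\begin{rem}
The similarity \eqref{eq:scale} is the exponential weighting used in \cite{harte,ohd,owens}, where it yields monotonicity in a weighted norm. Step 1 uses the congruence $WKW$ to obtain monotonicity in the Euclidean norm. In \eqref{eq:law}, the error at time $t$ is multiplied by $r^{2(N-1-t)}$ before it is filtered, so the gain increases along the trial. For single-input rational families, the filter can be sought by applying the causal $z$-domain program of \cite{su} to the scaled plants $P^r$. Step 3 is a form of the classical fact that Schur complements preserve accretivity.
\end{rem}

We turn to the converse bounds, starting with $\kappa_N$.

\begin{lem}\label{lem:kappa}
For each $r<\rho$ there is $C$ with $\kappa_N\le Cr^{-2N}$. If $\rho<1$, there are $c>0$ and an integer $k$ with $\kappa_N\ge cN^{-k}\rho^{-2N}$.
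\end{lem}

\begin{IEEEproof}
For $r<\rho$, the functions $P_\mu^{-1}$ are uniformly bounded on $|z|\le r$. So \eqref{eq:scale} gives $\|\bP_\mu^{-1}\|\le Cr^{-N}$. Together with $\|\bP\|\le C$, this proves the first claim.

Let $\rho<1$. By compactness, some $\det P_{\mu_0}$ has a zero $a$ with $|a|=\rho$. Let $k$ be its multiplicity. By Assumption~\ref{as}(ii), there are $P_1,\dots,P_m\in\cP$ whose kernels at $a$ intersect trivially. Thus
\begin{equation}\label{eq:coprime}
\sum_i\|P_i(b)x\|^2\ge c\|x\|^2\qquad\text{for all $x$ and all $b$ near $a$.}
\end{equation}
Let $\mu_1$ be uniform on these plants, and put $\mu=(1-N^{-k})\mu_0+N^{-k}\mu_1$. For large $N$, Rouch\'e's theorem gives a zero $b$ of $\det P_\mu$ with $|b-a|\le C/N$. Hence $|b|^N\le C\rho^N$.

Take a unit vector $x$ with $P_\mu(b)x=0$, and let $v=X_bx$. By \eqref{eq:eig}, $\|\bP_\mu v\|\le C\rho^N$. By \eqref{eq:eig} and \eqref{eq:coprime}, $\E_\mu\|\bP v\|^2\ge cN^{-k}$ for large $N$. The second claim follows.
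\end{IEEEproof}

The next lemma recovers a $z$-domain design from an arbitrary learning matrix. The truncation error in \eqref{eq:eig} is of order $r^N$, but it enters only through its square. This is why the exponents match.

\begin{lem}\label{lem:freeze}
Let $P_1,\dots,P_k\in\cC$ and $0<r<\rho$. There is $C$ with the following property. If $\|I-\bP_i\bL\|^2\le1-\delta$ for all $i$, then there are matrices $l(a)$ such that
\begin{equation}\label{eq:freeze}
2\re\big(P_i(a)l(a)\big)\ge(\delta-Cr^{2N})I\qquad\text{for all $i$ and all }|a|\le r .
\end{equation}
If $\bL$ is causal, $l$ can be chosen analytic near $|z|\le r$.
\end{lem}

\begin{IEEEproof}
The scalar function $\Delta=\prod_i\det P_i$ has no zeros in $|z|\le r$. Define
\[
l(a)=\Delta(a)^{-1}E_a^*\,T(\Delta I)\,\bL\,E_a .
\]
Fix $i$, and put $G=\bP_i\bL$ and $f=\Delta P_i^{-1}$. By the adjugate formula, $f$ is analytic on the whole closed unit disc. Also $T(\Delta I)\bL=T(f)G$. Hence \eqref{eq:eig} gives
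\[
P_i(a)l(a)=E_a^*GE_a+Z\,GE_a,\qquad\|Z\|\le Cr^N .
\]
The hypothesis reads $2\re G\ge\delta I+G^*G$. For a unit vector $x$ it follows that
\[
2\re\big(x^*P_i(a)l(a)x\big)\ge\delta+\|GE_ax\|^2-2\|Z\|\,\|GE_ax\|\ge\delta-\|Z\|^2 ,
\]
which is \eqref{eq:freeze}.

If $\bL$ is causal, then $M=T(\Delta I)\bL$ is block lower triangular. On $|a|=r$ the number $\sigma$ is constant, and
\[
E_a^*ME_a=\sigma^{-2}\sum_{s\ge t}r^{2t}a^{s-t}M_{st}
\]
is a polynomial in $a$. So the restriction of $l$ to this circle extends analytically to a neighbourhood of $|z|\le r$. The extension satisfies \eqref{eq:freeze} by the minimum principle for harmonic functions.
\end{IEEEproof}

The main result follows.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as},
\[
\lim_{N\to\infty}H_N^{1/N}=\rho^{-2},\qquad\lim_{N\to\infty}(1-\gamma_N)^{1/N}=\rl^2 .
\]
If $\cC$ is a polytope or $m=1$, then also
\[
\lim_{N\to\infty}(1-\gc_N)^{1/N}=\rc^2 .
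\]
If $m=1$, then $\rc=\rl=\rho$.
\end{thm}

\begin{IEEEproof}
The first limit follows from Theorem~\ref{thm:limit}, Lemma~\ref{lem:kappa} and $\kappa_N\ge1$. In the other two limits we may replace $1-\gamma$ by $1-\gamma^2$. Lemma~\ref{lem:design} shows that the lower limits are at least $\rl^2$ and $\rc^2$, respectively.

Let $s=\limsup(1-\gamma_N^2)^{1/(2N)}$. By \eqref{eq:limit} and Lemma~\ref{lem:kappa}, $s\le\rho$. Fix $r<s$ and $|a|\le r$. Suppose that no $l$ gives $\re(P(a)l)>0$ for all $P\in\cP$. By separation with respect to the pairing $\re\operatorname{tr}(Ml)$, zero then lies in the convex hull of the compact set
\[
\{xx^*P(a):\|x\|=1,\ P\in\cP\}.
\]
By Carath\'eodory's theorem, finitely many plants already admit no such $l$. But $(1-\gamma_N^2)r^{-2N}$ is unbounded, so Lemma~\ref{lem:freeze} supplies an $l$ for these plants. This contradiction shows that $r\le\rl$. Hence $s\le\rl$.

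If $\cC$ is a polytope, define $s$ with $\gc_N$ instead. Again $s\le\rho$. For $r<s$, apply the causal part of Lemma~\ref{lem:freeze} to the vertices. It gives an analytic $l$ with $\re(Pl)>0$ on $|z|\le r$ for the vertices, and thus for all of $\cC$. Hence $s\le\rc$.

Finally, let $m=1$ and $r<\rho$. We use the phase construction of \cite{anderson}. After a change of sign, $P(0)>0$ for all $P\in\cP$. Let $\varphi_P$ be the continuous argument of $P$ on $|z|\le r$ with $\varphi_P(0)=0$. The spread $\max_P\varphi_P-\min_P\varphi_P$ is continuous and vanishes at the origin. It never equals $\pi$, since a convex combination of two plants would then vanish. So it is less than $\pi$ on the whole disc.

Choose a polynomial $q$ whose imaginary part on $|z|=r$ is uniformly close to $\frac12(\max_P\varphi_P+\min_P\varphi_P)$. Then $\re(Pe^{-q})>0$ on that circle for all $P$, and hence on the disc. Thus $\rc=\rl=\rho$. The causal limit now follows from $\gc_N\ge\gamma_N$.
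\end{IEEEproof}

\subsection{Single-input case}

For $m=1$ the subexponential factors can be controlled. The minimax argument of Theorem~\ref{thm:limit}, applied to the complex numbers $P(a)$, gives for $r<\rho$
\begin{equation}\label{eq:chi}
\frac1{1-\Gamma(r)^2}=\chi(r):=\max_{|a|=r}\max_\mu\frac{\E_\mu|P(a)|^2}{|P_\mu(a)|^2}.
\end{equation}

\begin{thm}\label{thm:siso}
Let $m=1$, and let Assumption~\ref{as} hold.
\begin{enumerate}
\item If $\rho<1$, there is an integer $k$ such that
\[
cN^{-k}\rho^{-2N}\le H_N\le\frac3{1-\gamma_N}\le CN^k\rho^{-2N}.
\]
\item If $\rho=1$ and all plants are rational of degree at most $n$, where $n\ge1$, then for $N\ge16n$
\[
H_N\asymp\frac1{1-\gamma_N}\asymp\chi(1-1/N),
\]
with constants depending only on $n$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
By Theorem~\ref{thm:limit}, \eqref{eq:design} and \eqref{eq:chi}, for every $r<\rho$,
\begin{equation}\label{eq:chain}
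\frac{\kappa_N}5\le H_N\le\frac3{1-\gamma_N}\le6\,r^{2-2N}\chi(r).
\end{equation}

1) The lower bound comes from Lemma~\ref{lem:kappa}. The plants in $\cC$ are uniformly bounded, and $|P(0)|\ge c$. By Jensen's formula, each has at most $k_0$ zeros in $|z|<(1+\rho)/2$, with $k_0$ fixed. Divide these zeros out by a Blaschke product for that disc. By Harnack's inequality, the quotient is uniformly bounded away from zero on $|z|\le\rho$. Since all zeros have modulus at least $\rho$, we get $|P(z)|\ge c(\rho-|z|)^{k_0}$ for $|z|<\rho$. Thus $\chi(r)\le C(\rho-r)^{-2k_0}$. For $N\ge2$, take $r=\rho(1-1/N)$ in \eqref{eq:chain}.

2) Take $r=1-1/N$, so that $r^{2-2N}\le e^2$. By \eqref{eq:chain}, it remains to prove $\chi(r)\le C\kappa_N$. Let $a$ and $\mu$ attain \eqref{eq:chi}. The quotient there depends on three real moments of $\mu$. We may therefore assume that $\mu$ has weights $\mu_1,\dots,\mu_4$ on four plants $P_1,\dots,P_4$. The column $F=(\sqrt{\mu_i}\,P_i/P_\mu)_{i=1}^4$ satisfies
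\[
\|F(a)\|^2=\chi(r),\qquad\|T(F)\|^2=\|V_\mu\|\le\kappa_N .
\]
Put $D=4n$. Since $P_\mu$ has no zeros in $|z|<1$, the function $F$ is a polynomial column of degree at most $D$ divided by $\prod_{i=1}^D(1-\lambda_iz)$, where $|\lambda_i|\le1$. Let $p=\lfloor N/(4D)\rfloor\ge N/(8D)$, and put
\[
B(z)=\prod_{i=1}^D(1-\lambda_i^pz^p).
\]
Then $BF$ is a polynomial of degree at most $Dp\le N/4$. A sinusoidal input to $T(BF)$ therefore produces its steady-state output on at least three quarters of the trial. Hence
\[
\|BF\|_\infty\le2\|T(BF)\|\le2^{D+1}\sqrt{\kappa_N}.
\]
Since $|B(a)|\ge(1-e^{-1/(8D)})^D$, this bounds $\|F(a)\|^2$ by $C\kappa_N$, with $C$ depending only on $n$.
\end{IEEEproof}

\begin{rem}
For the rational families of \cite{su}, the function $\Gamma$ is semialgebraic. When $\rho=1$, part 2) then gives $H_N\asymp N^\alpha$ for a rational $\alpha\ge0$. If $\cC$ has no zero on the unit circle, $\chi$ is bounded and $\alpha=0$. If $\cC$ has a zero on the circle at which some plant does not vanish, mixing in that plant with weight $1-r$ gives $\chi(r)\ge c/(1-r)$, so $\alpha\ge1$. The number of trials is thus bounded, of power growth, or exponential.
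\end{rem}

\subsection{Effect of a Q-filter}

A Q-filter trades final accuracy for robustness \cite{bristow,su}. Consider $u_{j+1}=\bQ(u_j+\bL e_j)$ with $u_0=0$, for any $m$ and arbitrary matrices $\bQ$ and $\bL$. As in \cite{su}, the robust rate is
\[
\gamma=\max_{P\in\cP}\|\bP\bQ(I-\bL\bP)\bP^{-1}\| .
\]

\begin{thm}\label{thm:Q}
Let Assumption~\ref{as} hold, and let $\cP$ have no common zero on the unit circle either. Suppose that some $P_0\in\cP$ is invertible on the circle and that $\det P_0$ has $\nu\ge1$ zeros inside it, counted with multiplicity, one of them at $a$. If $\gamma<1$ and $\|e_\infty\|\le\|e_0\|/2$ for all $P\in\cP$ and all $e_0$, then
\[
1-\gamma\le C|a|^{N/(2\nu+1)},
\]
where $C$ does not depend on $N$, $\bQ$ or $\bL$.
\end{thm}

\begin{IEEEproof}
We may assume that $N$ is large. Put $M=\bQ\bL$, $A=\bQ-M\bP$ and $B=\bP A\bP^{-1}$. Then $e_\infty=Se_0$, where
\begin{equation}\label{eq:S}
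I-S=\bP(I-A)^{-1}M=(I-B)^{-1}\bP M,\qquad\|S\|\le1/2 .
\end{equation}
Hence $\|\bP M\|\le3$ and $\|\bP\bQ\|=\|B\bP+\bP M\bP\|\le C$ for all $P\in\cP$. Some finite stack of plants has full column rank on the closed disc, and so has a bounded analytic left inverse. Consequently $M$, $\bQ$ and $A$ are bounded by a constant.

Now take $P=P_0$. Multiplication by $P_0$ on the Hardy space $H^2$ is bounded below, and its range has codimension $\nu$. Its adjoint is thus bounded below on a subspace of codimension $\nu$, and it acts as $\bP^T$ on polynomials of degree less than $N$. So all but the $\nu$ smallest singular values of $\bP$ lie between two positive constants.

Write $\bP=U\Sigma V^T$ with those $\nu$ singular values first, and partition $\hat A=V^TAV$ accordingly. Put $\tau=1/(1-\gamma)$. Since $\Sigma\hat A\Sigma^{-1}=U^TBU$ has norm at most $\gamma$, we have $\|(I-\hat A_{22})^{-1}\|\le C\tau$. The $\nu\times\nu$ Schur complement
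\[
Y=I-\hat A_{11}-\hat A_{12}(I-\hat A_{22})^{-1}\hat A_{21}
\]
then satisfies $\|Y\|\le C\tau$. Its inverse is similar to the leading block of $(I-U^TBU)^{-1}$, so $|\det Y^{-1}|\le\tau^\nu$. It follows that $\|Y^{-1}\|\le C\tau^{2\nu-1}$, and block inversion gives $\|(I-A)^{-1}\|\le C\tau^{2\nu+1}$.

By \eqref{eq:S}, $\bP^{-1}=(I-A)^{-1}M(I-S)^{-1}$, so $\|\bP^{-1}\|\le C\tau^{2\nu+1}$. On the other hand, \eqref{eq:eig} gives $\|\bP^{-1}\|\ge c|a|^{-N}$.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

All the families below satisfy Assumption~\ref{as}.

\subsection{Single-input plants}

\emph{An uncertain zero.} Let $P=1-\theta z$ with $\theta\in[1.9,2.1]$. The stable non-causal filter $l=1/(1-2z)$ gives $|1-Pl|\le0.1$ on the unit circle, so the infinite-trial analysis predicts a tenfold reduction per trial. However, $\rho=1/2.1$, and $H_N$ equals $4.41^N$ up to polynomial factors. Equal weights on the two endpoints give
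\[
\kappa_N-1\ge0.01\,\|T(z/(1-2z))\|^2\ge4^{N-2}/100 .
\]
For $N=100$, every safe law therefore needs more than $10^{56}$ trials in the worst case.

\emph{Two minimum-phase plants.} Let $\cP=\{(1+bz)^3,(1-bz)^3\}$ with $1/\sqrt3<b<1$. The largest argument of their ratio on $|z|\le r$ is $6\arctan(br)$. A convex combination first vanishes when this reaches $\pi$, so $\rho^{-2}=3b^2>1$. By Lemma~\ref{lem:sched}, every prescribed sequence of monotone learning matrices needs exponentially many trials on one of the two plants, although both are minimum phase.

\emph{Interval Markov parameters.} Let $p_0=1$ and $|p_k|\le Mb^k$ for $k\ge1$, where $0<b<1<b(1+M)$. On $|z|\le r$ we have $|P-1|\le Mbr/(1-br)$, and the choice $p_k=-Mb^k$ has a zero where this bound equals one. Thus $\rho^{-1}=b(1+M)$, and $l=1$ is admissible for every $r<\rho$. The proportional law \eqref{eq:law} with gain $\eta r^{2(N-1-t)}$ then comes arbitrarily close to the best exponent of all safe laws.

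\subsection{Non-causal versus causal learning}

Consider a $2\times2$ plant with one uncertain parameter,
\[
P=I+\theta A(z),\qquad A(z)=\begin{pmatrix}z&-z^2\\1&-z\end{pmatrix},\qquad|\theta|\le w .
\]
Since $A(a)^2=0$, each plant is invertible everywhere. For each $a$ there is also a matrix $S$ with $\|S^{-1}A(a)S\|<1/w$. Then $l=SS^*$ gives $\re(P(a)l)>0$ for all $\theta$. Hence $\rl=1$, and \eqref{eq:design} with $r=1$ gives $\gamma_N\le\Gamma(1)<1$ for all $N$.

Now let $l$ be analytic with $\re(Pl)>0$ on $|z|\le r$. The $(1,1)$ entries for $\theta=\pm w$ give $w|\re f|<\re l_{11}$, where $f=zl_{11}-z^2l_{21}$. Since $f'(0)=l_{11}(0)$,
\[
r|l_{11}(0)|\le\frac1\pi\int_0^{2\pi}|\re f(re^{\ii\omega})|\,d\omega\le\frac2w\re l_{11}(0).
\]
So $\rc\le2/w$. For $w>2$, Theorem~\ref{thm:main} and Lemma~\ref{lem:sched} show that monotone causal learning matrices need exponentially many trials. A single non-causal matrix has a rate independent of $N$.

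\subsection{Nonlinear versus linear learning}

Consider
\[
P=I+z(\theta_1A_1+\theta_2A_2),\qquad
\theta_1A_1+\theta_2A_2=\begin{pmatrix}0&\theta_1&0\\\theta_2&0&\theta_1\\0&-\theta_2&0\end{pmatrix},\qquad|\theta_1|,|\theta_2|\le w .
\]
This matrix is nilpotent for all parameters. The family is convex and $\|P^{-1}\|_\infty$ is uniformly bounded, so $\kappa_N$ and $H_N$ are bounded.

Suppose that $\re(P(a)l)>0$ for all plants at the point $a=r\zeta$, where $\zeta=e^{\ii\pi/4}$. Put $H=\re l>0$, $h_s=\sqrt{H_{ss}}$, $\varepsilon=1/(wr)$ and $M_k=\re(\zeta A_kl)$. Then $\pm M_k\le\varepsilon H$, so $|(M_k)_{st}|\le\varepsilon h_sh_t$. The entries $(M_1)_{23}=\zeta l_{33}/2$ and $(M_2)_{21}=\zeta l_{11}/2$ give $h_1,h_3\le2\varepsilon h_2$. The entries $(M_1)_{12}$ and $(M_2)_{23}$ then give
\[
|\ii\,l_{22}+\bar l_{31}|\le4\varepsilon^2h_2^2,\qquad|l_{13}+\ii\,\bar l_{22}|\le4\varepsilon^2h_2^2 .
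\]
The two expressions inside the absolute values add up to $2H_{13}+2\ii h_2^2$. Also $|H_{13}|\le h_1h_3\le4\varepsilon^2h_2^2$. Hence $1\le8\varepsilon^2$, which means $\rl\le\sqrt8/w$.

For $w>\sqrt8$, every prescribed sequence of monotone learning matrices thus needs exponentially many trials. The min--max law halves the error in a bounded number of trials.

\section{Conclusion}\label{sec:con}

This work has determined the exponential order of the cost of robust monotonic ILC on long trials, for compact families of stable square plants with known control direction and no common non-minimum-phase zero. For safe laws the exponent is set by the worst zero in the convex hull. For learning matrices it is set by a pointwise positivity condition. For causal matrices, with polytopic or single-input uncertainty, it is set by the analytic version of that condition. The three exponents agree for single-input plants and can differ otherwise.

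Some questions remain open. For linear laws on multivariable or nonconvex families, the exponent of the rate is exact, but Lemma~\ref{lem:sched} fixes the exponent of the number of trials only within a factor of two. The exponent in Theorem~\ref{thm:Q} is not claimed to be sharp. Plants with more inputs than outputs have not been treated.

\end{document}
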